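# The Sharp Constant in the FDR Excess of Benjamini–Hochberg on Weighted Conformal p-Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Benjamini–Hochberg (BH) procedure can exceed its target false discovery rate (FDR) $q$ when it is run on weighted conformal p-values. Suppose there are $n$ calibration points and $m$ test units, and the likelihood ratio is at most $\bar B$. Lim (2026) bounded the relative excess $\mathrm{FDR}/q-1$ by $1.612\sqrt x$ to first order, where $x=\bar Bm/(nq)$, and left the constant open. We prove that the best constant is $1/\sqrt{8\pi}\approx0.1995$. If $B$ is the weight ratio and $Bm/(nq)\to0$, the excess is at most $(1-1/B+o(1))\sqrt{x/(8\pi)}$. This holds uniformly over $m$, the distributions (ties included) and levels bounded away from one. The constant is attained with two test units, and it can be lowered to $0.116$ as $m\to\infty$. We also prove a lower bound of order $\sqrt x$ for every $m\ge2$ and $B>1$. It holds for the procedure itself, with all parameters varying jointly.

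## 1 Introduction

A conformal p-value ranks a test score against a calibration sample. When the two have different covariate distributions, the rank remains valid if each calibration point is weighted by its likelihood ratio (Tibshirani et al., 2019). With many test units, it is natural to pass these p-values to the BH procedure (Benjamini and Hochberg, 1995). Jin and Candès (2026) asked whether doing so controls the FDR in finite samples.

Lim (2026) showed that it does not, and measured the failure in terms of $x=\bar Bm/(nq)$. Theorem 6 of that paper gives, for $B\le n$,
$$\mathrm{FDR}/q-1\le B/n+1.612\sqrt{(1+B/n)x}+O(x).$$
Its Theorem 15 pairs this with a lower constant $c(q)=(1-q)e^{-1-2q}/\sqrt{8\pi}$, obtained in a Poisson-limit model by letting $B/n\to0$ and then $m\to\infty$. The gap between the constants and the passage to finite calibration samples are both listed there as open.

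**Contributions.** We work in the regime $Bm/(nq)\to0$, with $q$ bounded away from one.

1. *The optimal constant is $1/\sqrt{8\pi}$* (Theorems 6 and 8). Every configuration has excess at most $(1-1/B+o(1))\sqrt{x/(8\pi)}$, and no smaller constant works for all $m$, $q$ and $B$.
2. *With many test units the constant is at most $0.116$* (Theorem 6).
3. *The lower bound needs neither a limit model nor an order of limits* (Theorem 7). The worst excess has order $\sqrt x$ for every $m\ge2$ whenever $B$ stays away from one.

**How large is the excess?** The table lists first-order coefficients of $\sqrt x$ for large $B$.

| | Lim (2026) | This paper |
|---|---|---|
| Upper bound, all $m$ and $q$ | $1.612$ | $1/\sqrt{8\pi}\approx0.1995$, optimal |
| Upper bound, $m\to\infty$ | $1.612$ | $0.116$ |
| Lower bound, $m\to\infty$, $q=0.1$ | $0.054$, iterated Poisson limit | $0.054$, joint limit |

**Mechanisms and techniques.** The earlier upper bound lets BH stop wherever the calibration error is largest. No argument of that kind can go below $(1-1/m)/\sqrt{2\pi}$ (Lim, 2026, Proposition 7). We use two constraints on where BH stops. First, BH scans its thresholds from the top, so it gains only where the average variance of the calibration error increases. Second, the test units are i.i.d., so they cannot reliably occupy several thresholds in the pattern an adversary would want. A permutation of uniform spacings turns the second constraint into an inequality for two Gaussian variables. The resulting bounds, one per threshold, sum to at most $1/\sqrt{8\pi}$.

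**Outline.** Section 2 gives the notation and two reductions. Section 3 studies a Gaussian model, Section 4 states the results for BH, and Section 5 lists what remains open. The appendices contain the proofs.

### 1.1 Related work

**Multiple testing under dependence.** BH controls the FDR under positive regression dependence (Benjamini and Yekutieli, 2001). Viewing its threshold as a reverse stopping time is due to Storey, Taylor and Siegmund (2004). Li and Zhang (2026) find the largest FDR over all conditionally independent p-values whose nulls are marginally uniform and share a conditional law. That maximum does not involve $n$, so it does not describe how the excess vanishes.

**Conformal p-values.** Without weights, BH controls the FDR (Bates et al., 2023). With weights, Jin and Candès (2026) prove asymptotic control, and Gazin (2024) derives limit laws for the false discovery proportion. Our closest predecessor is Lim (2026). We adapt its leave-one-out and Bernstein steps in Section 2, and the lower bound uses its construction with "decoy" units at the second threshold.

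## 2 Setting and two reductions

**Data and p-values.** We keep the standing assumptions of Lim (2026). The calibration data $D=(X_i,Y_i)_{i\le n}$ are i.i.d. from $P$. The $m\ge2$ test tuples $(X,Y,c)$ are i.i.d. and independent of $D$, with $(X,Y)\sim Q$ and $dQ/dP=w(X)$. We assume $\sup w/\inf w\le B$ and put $\bar B=\sup w\in[1,B]$.

A test unit is null if $Y\le c$. The score $V(X,Y)$ is non-decreasing in $Y$. Write $V_i$ and $w_i$ for the calibration scores and weights. A test unit with weight $w$, reported score $\hat V=V(X,c)$ and independent uniform tie-breaker $U$ has
$$p=\frac{\sum_iw_i\mathbf 1\{V_i<\hat V\}+U\big(w+\sum_iw_i\mathbf 1\{V_i=\hat V\}\big)}{\sum_iw_i+w}.$$
Its oracle p-value $p^*$ uses $V(X,Y)$ in place of $\hat V$. Put $t=q/m$, so that the BH thresholds are $t_k=kt$. Define
$$x=\frac{\bar B}{nt},\qquad \mathcal E=\frac{\mathrm{FDR}/q-1}{\sqrt x}.$$
A sequence of configurations is *admissible* if $Bm/(nq)\to0$ and $\limsup q<1$. Everything, including $m$, $q$, $B$ and the distributions, may vary along it.

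**Positions.** Let $\Lambda(v,u)=Q(V<v)+uQ(V=v)$. Under $Q$, $\Lambda(V,U)$ is uniform. The *position* of a test unit is $S=\Lambda(\hat V,U)/t$, its population p-value in grid units. Set
$$\chi_u(v)=\mathbb P(\Lambda(v,U)\le u),\qquad G(u)=\frac1n\sum_iw_i\chi_u(V_i),$$
so that $\mathbb EG(u)=u$ on $[0,1]$. With $F(u)=\mathbb P(p^*\le u\mid D)$, define
$$\eta_k=\frac{F(t_k)/t_k-1}{\sqrt x},\qquad \lambda_k=\frac{t_kG(1)-G(t_k)}{t\sqrt x}.$$
Let $R$ be the largest $k\le m$ such that at least $k-1$ of $p_2,\dots,p_m$ are at most $t_k$. The ordered positions of these $m-1$ units are $S_{(1)}\le\dots\le S_{(m-1)}$.

**Lemma 1 (Leave-one-out reduction).** $\mathcal E\le\mathbb E\,\eta_R$.

**Lemma 2 (Linearisation).**

(a) If $x\le1$, then $\mathbb P(|\eta_k|>y+\sqrt x)\le2e^{-ky^2/(6+4y)}$ for all $y>0$. Hence $\max_k|\eta_k|$ is uniformly integrable, and $\mathbb E\max_{k\ge K}|\eta_k|\le\sqrt x+\varepsilon_K$ for universal constants $\varepsilon_K\to0$.

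(b) Fix $k$ and an admissible sequence with $m\ge k$. There are $D$-measurable $\lambda_k^\pm=\lambda_k+o_P(1)$ such that a unit has $p\le t_k$ if $S<k+\sqrt x\lambda_k^-$, and $p>t_k$ if $S>k+\sqrt x\lambda_k^+$. Moreover, $\eta_k-\lambda_k/k\to0$ in $L^1$.

*Intuition.* The single variable $\lambda_k$ determines both the extra null mass below $t_k$ and whether a borderline unit is counted there.

## 3 A Gaussian model and the mechanism

Fix integers $K\ge2$ and $N\ge K-1$, and let $T\in(K,\infty]$. The *Gaussian model* has three ingredients.

- $W$ is a centred Gaussian process with independent increments, $W(0)=0$, and a 1-Lipschitz variance function $v$. Put $L_k=W(k)-(k/T)W(T)$, or $L_k=W(k)$ if $T=\infty$.
- $S_{(1)}\le\dots\le S_{(N)}$ are the order statistics of i.i.d. real variables independent of $W$. For a non-decreasing $\psi:\mathbb R\to[-\frac12,\frac12]$ and $2\le k\le K$, let $E_k=\{S_{(k-1)}\le k+\psi(L_k)\}$.
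- $E_*=\{W(\tau_*)\ge\gamma_*\}$ for a fixed $\tau_*\in[K,T)$. Here $\gamma_*\in[-\infty,\infty]$ is a function of $(S_{(i)})_{i\ge K}$ and of an auxiliary variable independent of everything else. This event stands for all thresholds beyond $K$.

Let $\hat R=K$ on $E_*$. Otherwise let $\hat R$ be the largest $k$ for which $E_k$ holds, or $1$ if there is none. The *gain* is $\Gamma=\mathbb E[W(\hat R)/\hat R]$. Write
$$v_k=v(k),\qquad a_k=v_k/k,\qquad \Delta_k=(a_k-a_{k-1})^+.$$
Terms with $\Delta_k=0$ are omitted from all sums. The standard normal density and distribution function are $\varphi$ and $\Phi$, so $\varphi(0)/2=1/\sqrt{8\pi}$.

**Proposition 3 (One bound per threshold).**
$$\Gamma\le\frac1{\sqrt{8\pi}}\sum_{k=2}^K\Delta_k\Big(\frac1{\sqrt{v_k}}+\frac{\sqrt{v_k}}{v_K}\Big).$$

*Intuition.* With constant weights, $a_k$ is constant and $W(k)/k$ is a reverse martingale, so nothing is gained. Unequal weights create a drift proportional to $a_k-a_{k-1}$.

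**Lemma 4 (Summation).** Suppose $v_1=0$ and $0\le v_k-v_{k-1}\le1$ for $2\le k\le K$. Then
$$\sum_{k=2}^K\Delta_k\Big(\frac1{\sqrt{v_k}}+\frac{\sqrt{v_k}}{v_K}\Big)\le1,\qquad \sum_{k=2}^K\frac{\Delta_k}{\sqrt{v_k}}\le1-\frac1{2\sqrt{K-1}}.$$

The first bound is an equality at $K=2$, $v_2=1$. This profile corresponds to light weights below $t_1$ and heavy weights between $t_1$ and $t_2$.

**Proposition 5 (Many units).** Let $\pi_j=j^je^{-j}/j!$. For fixed $K$ and $v$, as $N\to\infty$,
$$\Gamma\le\varphi(0)\Big[\sum_{k=2}^{K-1}\pi_{k-1}\frac{\Delta_k}{\sqrt{v_k}}+\frac1{\sqrt K}\Big]+o(1),$$
uniformly in the other ingredients.

*Intuition.* Threshold $k$ matters only when a binomial count equals $k-1$. For large $N$ this has probability at most about $\pi_{k-1}$.

## 4 A worst-case excess of $\sqrt{x/(8\pi)}$

**Upper bound.**

**Theorem 6 (Every configuration).** Along every admissible sequence,
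$$\frac{\mathrm{FDR}}q-1\le\Big(\frac{1-1/B}{\sqrt{8\pi}}+o(1)\Big)\sqrt{\frac{\bar Bm}{nq}}.$$
If also $m\to\infty$, then $1/\sqrt{8\pi}$ may be replaced by $0.116$.

The sequence is arbitrary. So for $q\le q_0<1$, the remainder in the display is bounded by a function of $Bm/(nq)$ and $q_0$ alone.

**Lower bound.** Let $X$ be uniform on $[0,1]$ under $Q$, and let $V=Y=X$. Take $w$ proportional to $B$ on $(t_1,t_2]$ and to $1$ elsewhere, so that $\bar B=B(1-t)+t$. For a parameter $\zeta\in(0,1-q)$, put $c=X$ if $X\le1-\zeta$ and $c=t_2$ otherwise. Units of the second kind are the non-null decoys.

**Theorem 7 (Decoys, joint limit).** Along any admissible sequence of these configurations with $\zeta\le\min\{1/(m-1),\,1-q-x^{1/8}\}$,
$$\mathcal E=\frac{1-1/B}{\sqrt{8\pi}}\cdot\frac{(m-1)\,\zeta\,(1-q-\zeta)(1-t_2-\zeta)^{m-3}}{\sqrt{1+\frac{1+t_2}{B(1-t_2)}}}+o(1).$$

**The constant.** Let $C$ be the supremum of $\mathcal E$ over all configurations with given $n$, $m$, $q$ and weight ratio at most $B$.

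**Theorem 8 (The sharp constant).** Suppose $Bm/(nq)\to0$ and $\limsup q<1$.

(i) *Every $m$ and $B$.*
$$\frac{(1-q)^{5/2}}{21}\cdot\frac{1-1/B}{\sqrt{8\pi}}-o(1)\le C\le\frac{1-1/B}{\sqrt{8\pi}}+o(1).$$

(ii) *Optimality.* If $m=2$ and $B\to\infty$, then $C\ge(1-q)/\sqrt{8\pi}-o(1)$. If also $q\to0$, then $C\to1/\sqrt{8\pi}$.

(iii) *Many units.* If $m\to\infty$ and $B\to\infty$, at any relative rate, then $c(q)-o(1)\le C\le0.116+o(1)$.

At the fixed level $q=0.1$, the best constant valid for all $m$ and $B$ therefore lies between $0.179$ and $0.2$. At that level, with $m=2$ and large $B$, Theorem 7 gives an excess of about $0.175\sqrt{Bm/(nq)}$. This is slightly above the numerical rule of thumb $0.17\sqrt{Bm/(nq)}$ of Lim (2026). With $0.2$ in place of $0.17$, the rule holds for all sufficiently small $Bm/(nq)$.

## 5 Discussion and open problems

We have determined the best leading constant that is valid for all numbers of tests, levels and weights. Three questions remain.

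**The constant for large $m$.** At $q=0.1$, Theorem 8(iii) reduces the gap from a factor of about $30$ to less than $2.2$. It does not identify the exact value.

**An explicit remainder.** Our passage to the Gaussian model uses compactness and gives no rate. To certify a level at a given $n$, one still needs the explicit bound of Lim (2026).

**Non-identical test units.** We use the assumption that the test tuples are identically distributed. The bound with constant $1.612$ needs only their independence. We do not know the best constant in that larger class.

## References

- Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.* 51.
- Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *J. R. Stat. Soc. B* 57.
- Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29.
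- Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads I. *Proc. R. Soc. A* 183.
- Gazin, U. (2024). Asymptotics for conformal inference. arXiv:2409.12019.
- Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Statist.* 42.
- Jin, Y. and Candès, E. (2026). Model-free selective inference under covariate shift via weighted conformal p-values. arXiv:2307.09291.
- Li, Z. and Zhang, Z. (2026). Sharp false discovery rate bounds for the Benjamini–Hochberg procedure under conditional independence. arXiv:2612.48850.
- Lim, R. (2026). Almost controlled: the FDR of Benjamini–Hochberg on weighted conformal p-values. arXiv:2611.21509.
- Pólya, G. (1949). Remarks on computing the probability integral in one and two dimensions. *Proc. First Berkeley Symp.*
- Storey, J., Taylor, J. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates. *J. R. Stat. Soc. B* 66.
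- Tibshirani, R. J., Barber, R. F., Candès, E. and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.

## A Proofs for the two reductions

Almost surely, $\chi_{St}(V_i)=\mathbf 1\{V_i<\hat V\}+U\mathbf 1\{V_i=\hat V\}$. So $p=(G(St)+Uw/n)/(G(1)+w/n)$, and
$$p\le t_k\iff G(St)-t_kG(1)\le\frac wn(t_k-U),\qquad\text{where }\Big|\frac wn(t_k-U)\Big|\le xt.\tag{1}$$
The same holds for $p^*$, whose position is uniform on $[0,1/t]$.

**Proof of Lemma 1.** BH rejects unit 1 exactly when $p_1\le t_R$, and it then makes $R$ rejections. Given $D$, unit 1 is independent of $R$. By symmetry,
$$\mathrm{FDR}/q=\mathbb E[F_0(t_R)/t_R],\qquad F_0(u)=\mathbb P(\text{unit 1 null},\ p_1\le u\mid D).\tag{2}$$
A null unit has $V\le\hat V$, and hence $p\ge p^*$. So $F_0\le F$. ∎

**Proof of Lemma 2.** (a) Put $d=(y+\sqrt x)\sqrt x\le y+1$. By (1) and the monotonicity of $G$:

- if $F(t_k)>u:=t_k(1+d)$, then $u<1$ and $G(u)-t_kG(1)\le xt$;
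- if $F(t_k)<u:=t_k(1-d)$, then $u>0$ and $G(u)-t_kG(1)\ge-xt$.

In each case, the average of the variables $w_i(\chi_u(V_i)-t_k)$ deviates from its mean $\pm dt_k$, in a specified direction, by at least $y\sqrt x\,t_k$. After centring, these variables are bounded by $2\bar B$. Their variance is at most $\bar B(u+t_k)\le\bar Bt_k(3+y)$. Bernstein's inequality and $nxt_k/\bar B=k$ give the tail bound. The consequences follow by a union bound and dominated convergence, with
$$\varepsilon_K=\int_0^\infty\min\Big\{1,\,2\sum_{k\ge K}e^{-ky^2/(6+4y)}\Big\}dy.$$

(b) We invert a monotone process, as in Ghosh (1971). Let
$$h(y)=\frac{G((k+y\sqrt x)t)-t_kG(1)}{t\sqrt x}.$$
Then $h$ is non-decreasing and $h(0)=-\lambda_k$. For fixed $y$, eventually $h(y)-h(0)$ has mean $y$ and variance at most $|y|\sqrt x$. Hence $h(y)=y-\lambda_k+o_P(1)$, uniformly on compact sets. Also $\mathbb E\lambda_k^2\le k$.

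By (1), we may therefore take $\lambda_k^-=\sup\{y:h(y)\le-\sqrt x\}$ and $\lambda_k^+=\inf\{y:h(y)>\sqrt x\}$. Applying this to the uniform position of $p^*$ gives $\eta_k=\lambda_k/k+o_P(1)$. Both sides are uniformly integrable, so the convergence holds in $L^1$. ∎

## B Proofs for the Gaussian model

### B.1 An inequality for two Gaussian variables

We use the inequality of Pólya (1949): $(2\Phi(y)-1)^2\le1-e^{-2y^2/\pi}$ for all real $y$.

**Lemma 9.** Let $(Z,Z')$ be standard bivariate normal with correlation $\rho\in(0,1)$. For every $z\in[0,1]$,
$$\mathbb E\max\big\{(1-z^2)\rho Z',\ 2z(1-z)\,\mathbb E[Z^+\mid Z']\big\}\le\varphi(0)\,\frac{1+\rho^2}2.$$

**Proof.** Put $\sigma=\sqrt{1-\rho^2}$ and $\mu=(1+\rho^2)/2$. For $y>0$, the ratio $\mathbb E[Z^+\mid Z'=y]/y=\mathbb E(\rho+\sigma Z/y)^+$ is decreasing in $y$. So, for some $h\in[0,\infty]$, the maximum equals its first entry on $\{Z'>h\}$ and its second entry elsewhere. Since $1-z^2=(1-z)^2+2z(1-z)$, the left side is $\varphi(0)\Theta$, where
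$$\Theta=(1-z)^2I+2z(1-z)J,\qquad I=\rho e^{-h^2/2},\qquad J=\frac{\mathbb E[Z\mathbf 1\{Z>0\text{ or }Z'>h\}]}{\varphi(0)}.$$
We have $\varphi(0)J=-\int_{-\infty}^0y\varphi(y)\Phi((h-\rho y)/\sigma)\,dy$. Integration by parts gives
$$J=\Phi(h/\sigma)+I\,\Phi(-\rho h/\sigma).$$

*Case $\rho\le\frac12$.* Let $g=\Phi(h/\sigma)$. Since $\sigma^2>2/\pi$, Pólya's inequality gives $4g(1-g)\ge e^{-h^2}$. Thus $I\le2\rho\sqrt{g(1-g)}$. Using $J\le g+I/2$ and then the AM–GM inequality,
$$\Theta\le(1-z)I+2z(1-z)g\le\frac{\rho^2}2+2(1-z)^2g(1-g)+2z(1-z)g.$$
With $g'=(1-z)g$, the right side equals $\rho^2/2+2g'(1-g')\le\mu$.

*Case $\rho\ge\frac12$.* At $h=0$ we have $J=(1+\rho)/2$. For $h\ge0$,
$$\frac{dJ}{dh}=e^{-h^2/2}\,\mathbb E[Z^-\mid Z'=h]\le\sigma\varphi(h).$$
Let $\epsilon=1-e^{-h^2/2}$. Pólya's inequality gives $(\Phi(h)-\frac12)^2\le\frac14(1-(1-\epsilon)^{4/\pi})\le\epsilon/\pi$. Hence
$$J-\mu\le\frac{\rho(1-\rho)}2+\sigma\sqrt{\frac\epsilon\pi},\qquad \mu-I=\frac{(1-\rho)^2}2+\rho\epsilon.$$
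By Cauchy–Schwarz and $\sigma^2/(\pi\rho)\le3/(2\pi)<\frac12$,
$$\big((J-\mu)^+\big)^2\le\Big(\frac{\rho^2}2+\frac{\sigma^2}{\pi\rho}\Big)(\mu-I)\le\mu(\mu-I).$$
It follows that $\mu-\Theta=(1-z)^2(\mu-I)-2z(1-z)(J-\mu)+z^2\mu\ge0$. ∎

### B.2 Regression and spacings

**Regression.** Write $\xi_k=W(k)/k$. Condition on the positions and the auxiliary variable. The event $\{\hat R\ge k\}$ then depends only on $W(k)$ and the increments of $W$ after time $k$. With those increments fixed, it is increasing in $W(k)$, because $1-l/T>0$ for $l\le K$. For $j<k$, the conditional mean of $W(j)$ given these variables is $v_jW(k)/v_k$. Therefore
$$\mathbb E[(\xi_k-\xi_j)\mathbf 1\{\hat R\ge k\}]=(a_k-a_j)\beta_k,\qquad \beta_k=\frac{\mathbb E[W(k)\mathbf 1\{\hat R\ge k\}]}{v_k}\in\Big[0,\frac{\varphi(0)}{\sqrt{v_k}}\Big].\tag{3}$$
This holds both conditionally and unconditionally. If $v_k=0$, the left side is zero and we set $\beta_k=0$.

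**Spacings.** Generate the positions by a quantile transform from ordered uniforms $u_1\le\dots\le u_N$. Put $u_0=0$, $u_{N+1}=1$ and $d_i=u_i-u_{i-1}$. Let $\theta_l$ be the probability that one position is at most $l+\frac12$. Then
$$\{u_{l-1}\le\theta_{l-1}\}\subset E_l\subset\{u_{l-1}\le\theta_l\}.$$
For $2\le k<K$ define, with unions over $k\le l\le K-1$,
$$\mathcal U_k=\bigcup_l\{u_{l-1}\le\theta_l\},\qquad \mathcal L_k=\bigcup_l\{u_l\le\theta_l\},\qquad \mathcal L_k'=\bigcup_l\{u_{l-1}+d_{K-1}\le\theta_l\}.$$
We need two facts about these events.

- (S1) A cyclic permutation of $d_k,\dots,d_{K-1}$ carries $\mathcal L_k$ to $\mathcal L_k'$. It preserves the law of the spacings and fixes $u_i$ for every $i\ge K-1$.
- (S2) Call $d_k,\dots,d_{K-2}$ the *middle* spacings. The number $\theta=\max_l\{\theta_l-(u_{l-1}-u_{k-1})\}$ depends only on them. In terms of it, $\mathcal U_k=\{u_{k-1}\le\theta\}$ and $\mathcal L_k'=\{u_{k-1}+d_{K-1}\le\theta\}$.

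**Proof of Proposition 3.** Telescoping $\xi_{\hat R}$ and using (3) gives $\Gamma\le\sum_k\Delta_k\beta_k$. Fix $k$ with $v_k>0$, and put
$$Z=W(k)/\sqrt{v_k},\qquad Z'=W(K)/\sqrt{v_K},\qquad \rho=\sqrt{v_k/v_K}.$$
It suffices to prove
$$\mathbb E[Z\mathbf 1\{\hat R\ge k\}]\le\varphi(0)(1+\rho^2)/2.\tag{4}$$
This is immediate if $\rho=1$. So assume $\rho<1$, which forces $k<K$.

*Step 1 (sandwich).* Let $\mathcal T=E_K\cup E_*$. Then $\mathcal T=\{u_{K-1}\le\theta_*\}$, where $\theta_*$ is a function of $(W(s))_{s\ge K}$, $(u_i)_{i\ge K}$ and the auxiliary variable. Also
$$\mathcal L_k\cup\mathcal T\subset\{\hat R\ge k\}\subset\mathcal U_k\cup\mathcal T.$$
By (S1), the left side of (4) is at most $\mathbb E[Z^+\mathbf 1_{\mathcal U_k\cup\mathcal T}-Z^-\mathbf 1_{\mathcal L_k'\cup\mathcal T}]$.

*Step 2 (two order statistics).* Let $\mathcal G$ be generated by $(W(s))_{s\ge K}$, $(u_i)_{i\ge K}$, the auxiliary variable and the middle spacings. Given $\mathcal G$ and $W$, the $k+1$ spacings $d_1,\dots,d_{k-1},d_{K-1},d_K$ are uniform on a simplex. After division by their sum, $(u_{k-1},\,u_{k-1}+d_{K-1})$ therefore has the law of the two largest values $y_{k-1}\le y_k$ among $k$ independent uniforms. By (S2),
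$$\mathcal U_k\cup\mathcal T=\{y_{k-1}\le z\}\cup\{y_k\le f\},\qquad \mathcal L_k'\cup\mathcal T=\{y_k\le z\}\cup\{y_k\le f\}.$$
Here $z,f\in[0,1]$ are $\mathcal G$-measurable, and $z$ is independent of $W$. Replacing $f$ by $\max(f,z)$ changes neither event. The two conditional probabilities are then $f^k+kz^{k-1}(1-f)$ and $f^k$. Since $\mathbb E[Zz^k]=0$, the left side of (4) is at most
$$\mathbb E\big[Z(f^k-z^k)+Z^+kz^{k-1}(1-f)\big].$$

*Step 3 (convexity).* Given $\mathcal G$, $Z$ has law $N(\rho Z',1-\rho^2)$. So the integrand has conditional mean
$$\rho Z'(f^k-z^k)+\mathbb E[Z^+\mid Z']\,kz^{k-1}(1-f).$$
As a function of $f\in[z,1]$, this is convex if $Z'\ge0$ and non-increasing if $Z'<0$. Either way it is at most the larger of its endpoint values,
$$\max\big\{(1-z^k)\rho Z',\ kz^{k-1}(1-z)\,\mathbb E[Z^+\mid Z']\big\}.$$
Put $\tilde z=z^{k/2}$. Convexity gives $1-\tilde z\ge\frac k2z^{k/2-1}(1-z)$, so $kz^{k-1}(1-z)\le2\tilde z(1-\tilde z)$. Conditioning on $z$ and applying Lemma 9 with $\tilde z$ proves (4). ∎

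**Proof of Proposition 5.** Let $r$ be the largest $k\le K$ with $S_{(k-1)}\le k-\frac12$. Let $r'$ be the largest $k\le K-1$ with $S_{(k-1)}\le k+\frac12$. Each is taken to be $1$ if there is no such $k\ge2$.

Condition on the positions and the auxiliary variable. If $r=K$, the conditional gain is zero. Otherwise $\hat R\in[r,r']\cup\{K\}$, and
$$\xi_{\hat R}=\xi_r+\sum_{r<k\le r'}(\xi_k-\xi_{k-1})\mathbf 1\{\hat R\ge k\}+(\xi_K-\xi_{r'})\mathbf 1\{\hat R\ge K\}.$$
By (3) and $a_K\le\sqrt{v_K/K}$,
$$\Gamma\le\varphi(0)\Big[\sum_{k=2}^{K-1}\mathbb P(r<k\le r')\frac{\Delta_k}{\sqrt{v_k}}+\frac1{\sqrt K}\Big].$$

Now $\{r<k\le r'\}\subset\mathcal U_k\setminus\mathcal L_k$ and $\mathcal L_k\subset\mathcal U_k$. By (S1), this event has probability at most $\mathbb P(\mathcal U_k)-\mathbb P(\mathcal L_k')$. Given only the middle spacings, the other spacings are rescaled spacings of $N'=N-K+k+1$ uniforms. By (S2), the difference is thus at most
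$$\max_z\mathbb P(\mathrm{Bin}(N',z)=k-1).$$
The maximum is attained at $z=(k-1)/N'$, and it tends to $\pi_{k-1}$. ∎

### B.3 Proof of Lemma 4

Write $s_k=\sqrt{v_k}$ and assume $v_K>0$. For $A\in[v_K,\infty]$ put
$$f(s)=\frac1s+\frac sA,\qquad \Pi(s)=\frac12\Big(\frac1s-\frac sA\Big),\qquad \Sigma_i=\sum_{k=2}^i\Delta_kf(s_k).$$
We prove
$$\Sigma_i\le\frac{s_i}2+\frac{s_i^3}{2A}\quad\text{for all }i,\qquad \Sigma_i\le1-\Pi(s_i)\quad\text{if }s_i>1.\tag{5}$$
Taking $A=v_K$ gives the first claim. Taking $A=\infty$ and using $s_K\le\sqrt{K-1}$ gives the second.

For one step, write $r=s_{k-1}$ and $s=s_k$. Cauchy–Schwarz gives $s^2/k-r^2/(k-1)\le(s-r)^2$. If $r\le2s/3$, the left side is non-increasing in the real variable $k\ge3$. So, for $k\ge3$,
$$\Delta_k\le\delta(r,s):=\begin{cases}s^2/3-r^2/2,&r\le2s/3,\\(s-r)^2,&r\ge2s/3.\end{cases}$$

*Step 1 (the first bound).* In both cases $\delta\le s(s-r)/2$. Also $\Delta_2=s_2^2/2$ and $s_1=0$. So $\Delta_kf(s_k)\le\frac12(s_k-s_{k-1})(1+s_i^2/A)$ for $2\le k\le i$. Summing gives the first bound in (5).

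*Step 2 (crossing one).* Let $j\ge3$ be the first index with $s_j>1$. At this step, $r\le1<s\le\sqrt{1+r^2}$. By Step 1,
$$\Sigma_j+\Pi(s)\le\frac r2+\frac{r^3}{2A}+\delta f(s)+\Pi(s).$$
The right side is affine in $1/A\in[0,1/s^2]$. So it suffices to show that both endpoint values
$$\Psi_0=\frac r2+\frac\delta s+\frac1{2s},\qquad \Psi_1=\frac r2+\frac{r^3}{2s^2}+\frac{2\delta}s$$
are at most one.

If $y:=r/s\le\frac23$, then $1<s\le3/\sqrt5$, and
$$\Psi_0=s\Big(\frac13+\frac{y(1-y)}2\Big)+\frac1{2s}\le\frac{11s}{24}+\frac1{2s}<1,\qquad \Psi_1=s\Big(\frac23+\frac{y(1-y)^2}2\Big)\le\frac{20s}{27}<1.$$

If $y\ge\frac23$, then $\delta=(s-r)^2$, and both functions are convex in $(r,s)$. Because $\sqrt{1+r^2}$ is convex, $(r,s)$ lies in the quadrilateral with the vertices below. Neither function exceeds one at a vertex.

| $(r,s)$ | $(2/3,1)$ | $(1,1)$ | $(1,\sqrt2)$ | $(2/\sqrt5,3/\sqrt5)$ |
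|---|---|---|---|---|
| $\Psi_0$ | $17/18$ | $1$ | $<0.975$ | $<0.970$ |
| $\Psi_1$ | $19/27$ | $1$ | $<0.993$ | $<0.945$ |

*Step 3 (later steps).* For $k>j$, the bound $s^2-r^2\le1$ gives
$$\Delta_k\le(s-r)^2\le\frac{s-r}{s+r}\le\frac12\log\frac sr.$$
Since $f$ decreases on $(0,\sqrt A]$,
$$\Delta_kf(s)\le\int_r^s\frac{f(y)}{2y}\,dy=\Pi(r)-\Pi(s).$$
Hence $\Sigma_i+\Pi(s_i)$ does not increase after $j$, which proves (5). ∎

## C Proof of the upper bound

It suffices to show that every admissible sequence has a subsequence along which Theorem 6 holds. We may therefore assume that $1/B\to b$, that $1/t\to T\le\infty$, and that $m$ is constant or tends to infinity. The functions
$$v^{(n)}(s)=\frac{\mathbb E_Q[w\,\mathbf 1\{\Lambda(V,U)\le st\}]}{\bar Bt}$$
have slopes in $[1/B,1]$ on $[0,1/t]$. We may assume that they converge locally uniformly to some $\bar v$.

The *window* of a score atom $a$ is the open interval $(Q(V<a)/t,\,Q(V\le a)/t)$. Let $(k^-,k^+)$ be the window containing the integer $k$, with $k^\pm=k$ if there is none. We may assume that every $k^\pm$ converges in $[0,\infty]$. Call $k$ *covered* if $\lim k^-<k<\lim k^+$. For $k\ge2$ put
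$$\gamma_k=(S_{(k-1)}-k)/\sqrt x.$$

**Step 1 (covered thresholds).** Suppose $k$ is covered. Then some interval $[k-\epsilon,k+\epsilon]$ eventually lies inside one window. Because $U$ is uniform, a position has a constant density $g$ on it. Let $H$ be the distribution function of a position. For $|s-k|\le\epsilon/2$ we have $H(s)\ge g\epsilon/2$. So, if $g>0$, the density of $S_{(k-1)}$ at $s$ is
$$\frac{(k-1)g}{H(s)}\,\mathbb P\big(\mathrm{Bin}(m-1,H(s))=k-1\big)\le\frac{2k}\epsilon.$$
If $g=0$, the density is zero. Hence $|\gamma_k|\to\infty$ in probability.

**Step 2 (the calibration limit).** Give the calibration points independent uniform marks $U_i'$, and put
$$M(s)=\frac1{t\sqrt x}\Big(st-\frac1n\sum_iw_i\mathbf 1\{\Lambda(V_i,U_i')\le st\}\Big).$$
Direct computation gives
$$\operatorname{Cov}(M(s),M(s'))=v^{(n)}(s\wedge s')-ss't/\bar B,\qquad \lambda_k=\mathbb E[M(k)\mid D]-t_kM(1/t),\tag{6}$$
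$$\mathbb E\operatorname{Var}(M(k)\mid D)\le\min(k-k^-,\,k^+-k).$$
Each summand of $M(s)$ is at most $\sqrt x$ in size, so Lindeberg's theorem applies. We now choose $K$, $v$ and variables $\tilde\lambda_1,\dots,\tilde\lambda_K$.

*If $m$ is constant,* take $K=m$, $v=\bar v$ and $\tilde\lambda_k=M(k)-t_kM(1/t)$. Set $\tau=\infty$, $\tau_*=K$ and $\gamma_*=\infty$. Admissibility gives $T>K$.

*If $m\to\infty$,* then $T=\infty$, and $t_kM(1/t)$ has variance at most $k^2t\to0$. Fix an integer $K_0\ge2$ and choose a cut $\tau_n$ that lies in no window:

- if $\lim K_0^+<\infty$, take $\tau_n=K_0^+$ and $K=\lfloor\lim\tau_n\rfloor$;
- otherwise take $\tau_n=K_0^-$ and $K=K_0$.

In both cases $K\ge K_0$ and $\tau:=\lim\tau_n<K+1$. Put
$$\tilde\lambda_k=M(k\wedge\tau_n),\qquad v(s)=\bar v(s\wedge\tau),\qquad \tau_*=\max(K,\tau).$$
An index $k\in(\tau,K]$ can occur only in the second case. Such an index is covered, and $\mathbb E[M(k)-M(\tau_n)\mid D]$ has variance at most $(k-\tau_n)^2/(K_0^+-K_0^-)\to0$.

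In every case we thus have, for $k\le K$:

- (a) $\mathbb E[\tilde\lambda_k\mid D]-\lambda_k\to0$ in $L^2$.
- (b) $\tilde\lambda_k-\lambda_k\to0$ in $L^2$ if $k$ is not covered.
- (c) $(\tilde\lambda_k)_{k\le K}$ is bounded in $L^2$ and converges in law to $(L_k)_{k\le K}$, for the Gaussian process with variance $v$. If $m\to\infty$, then $M(\tau_n)$ converges jointly to $W(\tau_*)$.

**Step 3 (thresholds beyond $K$).** This step is needed only when $m\to\infty$. Since $\tau_n$ lies in no window, $\chi_{\tau_nt}(V_i)\in\{0,1\}$. Call a calibration point *low* or *high* according as this value is $1$ or $0$. Let $\alpha$ be the $P$-probability of being high.

Generate $D$ from three independent sources: a count $\nu\sim\mathrm{Bin}(n,\alpha)$ of high points, an i.i.d. sequence of low points, and an i.i.d. sequence $(w_i',V_i')$ of high points. For $u\ge\tau_nt$,
$$G(u)-t_lG(1)=(1-t_l)G(\tau_nt)+H_\nu(u,l),\qquad H_j(u,l):=\frac1n\sum_{i\le j}w_i'\big(\chi_u(V_i')-t_l\big).$$
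Because $\tau<K+1$, we have $G(\tau_nt)-t_{K+1}G(1)<-xt$ with probability tending to one. On this event, every position at most $\tau_n$ satisfies (1) at every threshold $l>K$. Define
$$\gamma(j)=\frac1{t\sqrt x}\min_{K<l\le m}\Big[\tau_nt+\frac{H_j\big((S_{(l-1)}\vee\tau_n)t,\,l\big)}{1-t_l}\Big].$$
On the same event, (1) gives
$$\Big\{M(\tau_n)\ge\gamma(\nu)+\tfrac{\sqrt x}{1-q}\Big\}\subset\{R>K\}\subset\Big\{M(\tau_n)\ge\gamma(\nu)-\tfrac{\sqrt x}{1-q}\Big\}.\tag{7}$$

We next remove the dependence on $\nu$. Put $j_0=\lceil n\alpha\rceil$ and $\delta=|\nu/j_0-1|$. The bounds on the weights give $1/\alpha=O(\bar B)$ and $(1-\alpha)/\alpha=O(Bt)$. Hence
$$\mathbb E\delta^2=O\big(\min(Bt,\bar B)/n+(\bar B/n)^2\big).$$
Since $B/(nt)\to0$ and $t\to0$, it follows that $\delta=o_P(t)$ and $\delta=o_P(\sqrt x)$.

Let $\bar H_j=H_j-\mathbb EH_j$. The functions $\chi_u$ are conditional means of nested indicators. Jensen's inequality, symmetrisation and Doob's inequality therefore give
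$$\mathbb E\sup_{u,l}|\bar H_j-\bar H_{j'}|\le\frac8n\sqrt{|j-j'|\,\mathbb Ew_1'^2}\le\frac8n\sqrt{|j-j'|\,\bar B/\alpha}.$$
Apply this conditionally on $\nu$, and recall that $t\sqrt x=\sqrt{\bar Bt/n}$. Uniformly in $(u,l)$,
$$H_\nu-\frac\nu{j_0}H_{j_0}=(\bar H_\nu-\bar H_{j_0})+\Big(1-\frac\nu{j_0}\Big)\bar H_{j_0}=t\sqrt x\;O_P\Big(\sqrt{\frac\delta t}+\frac\delta{\sqrt t}\Big)=o_P(t\sqrt x).$$
With $\gamma_*:=\gamma(j_0)$, we obtain
$$\gamma(\nu)=\frac\nu{j_0}\gamma_*+\Big(1-\frac\nu{j_0}\Big)\frac{\tau_n}{\sqrt x}+o_P(1)=(1+o_P(1))\gamma_*+o_P(1).\tag{8}$$
The variable $\gamma_*$ depends only on $(S_{(i)})_{i\ge K}$ and the high sequence. So it has the form required in Section 3.

**Step 4 (comparison with the Gaussian model).** The vector $(\gamma_2,\dots,\gamma_K,\gamma_*)$ is independent of the variables in (c). Along a further subsequence it converges in law in $[-\infty,\infty]^K$. Call the limit $\gamma^\infty$ and take it independent of $W$. Let $R^\infty=K$ if $W(\tau_*)\ge\gamma_*^\infty$. Otherwise let $R^\infty$ be the largest $k$ with $L_k\ge\gamma_k^\infty$, or $1$ if there is none.

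Write $R_K=R\wedge K$, which does not depend on the marks $U_i'$. By Lemma 2(b) and (a),
$$\mathbb E\eta_{R_K}=\mathbb E[\tilde\lambda_{R_K}/R_K]+o(1).$$
We claim that this converges to $\Gamma_\infty:=\mathbb E[L_{R^\infty}/R^\infty]$. The indices with $v_k=0$ form an initial segment on which $L_k/k=L_1$, so the comparisons at those indices do not affect the limit. In particular the claim is clear if $v_K=0$. The remaining comparisons converge jointly, for the following reasons.

- At a covered index, $\gamma_k^\infty=\pm\infty$ by Step 1, while $\lambda_k^\pm$ is tight.
- At any other index with $v_k>0$, Lemma 2(b) and (b) apply. Also $\operatorname{Var}L_k\ge(1-k/T)^2v_k>0$, so $\mathbb P(L_k=\gamma_k^\infty)=0$.
- Beyond $K$, (7) and (8) apply, and $W(\tau_*)$ has a continuous law.

The continuous mapping theorem and uniform integrability prove the claim.

Now consider the Gaussian model with the fixed process $W$, the actual $N=m-1$ positions, the actual $\gamma_*$, and $\psi(y)=\sqrt x\,y$ truncated to $[-\frac12,\frac12]$. With probability tending to one, $E_k$ coincides with $\{L_k\ge\gamma_k\}$ for every $k\le K$. Also $L_k/k-W(k)/k$ is centred and does not depend on $k$. So the gain of this model is $\mathbb E[L_{\hat R}/\hat R]$, and it too converges to $\Gamma_\infty$. Hence Proposition 3 bounds $\Gamma_\infty$, and so does Proposition 5 when $m\to\infty$.

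**Step 5 (conclusion).** Put $v^0(s)=s\wedge\tau$. On $[0,K]$ we can write $v=bv^0+(1-b)v'$, where the increments of $v'$ lie between zero and those of $v^0$. Let $v_k''=v'(k)-v'(1)$. This sequence satisfies the hypotheses of Lemma 4, and $v_k''\le v_k$. Since $v^0(k)/k$ and $1/k$ are non-increasing,
$$\Delta_k(v)\le(1-b)\Delta_k(v'').$$
The function $y^{-1/2}+y^{1/2}/A$ is non-increasing in each variable on $0<y\le A$. So Proposition 3 and Lemma 4 give
$$\Gamma_\infty\le(1-b)/\sqrt{8\pi}.$$
If $m$ is constant, then $R_K=R$, and Lemma 1 completes the proof.

If $m\to\infty$, Lemmas 1 and 2(a) give $\limsup\mathcal E\le\Gamma_\infty+2\varepsilon_K$. The numbers $\pi_j$ decrease to zero. Summation by parts and the second bound of Lemma 4 give
$$\sum_{k=2}^{K-1}\pi_{k-1}\frac{\Delta_k(v'')}{\sqrt{v_k''}}\le\sum_{j\ge1}(\pi_j-\pi_{j+1})\Big(1-\frac1{2\sqrt j}\Big)\le\pi_1-\sum_{j=1}^4\frac{\pi_j-\pi_{j+1}}{2\sqrt j}<0.29.$$
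Here $\pi_1,\dots,\pi_5$ are $0.36788$, $0.27067$, $0.22404$, $0.19537$ and $0.17547$, to five decimals. Since $0.29\,\varphi(0)<0.116$, Proposition 5 yields
$$\limsup\mathcal E\le0.116\,(1-b)+K^{-1/2}+2\varepsilon_K.$$
Letting $K_0\to\infty$ along a diagonal subsequence completes the proof of Theorem 6. ∎

## D Proofs for the lower bound

**Proof of Theorem 7.** We may assume that $m$ is constant or tends to infinity.

*Step 1 (Lemma 1 is tight).* Every null unit has $p=p^*$. By (1), $F_0(t_k)=F(t_k)$ for all $k$ unless $G(1-\zeta)-qG(1)\le xt$. The left side of this inequality has mean at least $x^{1/8}$ and variance at most $xt$. So the exceptional event has probability $O(x^{3/4}t)$, and it changes (2) by $O(x^{3/4})$. Thus $\mathcal E=\mathbb E\eta_R+o(1)$.

*Step 2 (only $t_2$ is borderline).* Let $R^\circ$ be the largest $k\le m$ with $S_{(k-1)}<k$, or $1$ if there is none. Let
$$\mathcal A=\{S_{(1)}=2,\ \ S_{(k-1)}>k\text{ for }3\le k\le m\}.$$
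Both are independent of $D$.

Choose $q_1\in(\limsup q,1)$. By Lemma 2(a), with probability tending to one, $(m-1)(F(t_k)+\zeta)\le q_1k+1$ for all $k$. The left side bounds the conditional mean of the binomial number of $p_2,\dots,p_m$ that are at most $t_k$. A Chernoff bound, summed over large $k$, shows that $R$ is tight. The same argument applies to $R^\circ$.

For fixed $k$, the expected number of null positions within $\epsilon$ of $k$ is at most $2\epsilon$. Every decoy has position exactly $2$. Moreover, $\lambda_2$ is asymptotically normal with variance bounded away from zero, by Step 3 below. Lemma 2(b) therefore gives
$$R=R^\circ+\mathbf 1_{\mathcal A}\mathbf 1\{\lambda_2\ge0\}$$
with probability tending to one. We have $R^\circ=1$ on $\mathcal A$, and $\mathbb E\eta_{R^\circ}\to0$ by independence and Lemma 2. By uniform integrability,
$$\mathcal E=\mathbb P(\mathcal A)\,\mathbb E\big[(\lambda_2/2-\lambda_1)\mathbf 1\{\lambda_2\ge0\}\big]+o(1).$$

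*Step 3 (the two factors).* There are no score atoms, and $v^{(n)}$ has slope $1$ on $(1,2]$ and slope $1/B$ elsewhere on $[0,1/t]$. By (6),
$$\operatorname{Cov}\Big(\frac{\lambda_2}2-\lambda_1,\lambda_2\Big)=\frac{(1-t_2)(1-1/B)}2,\qquad \operatorname{Var}\lambda_2=(1-t_2)^2\Big[1+\frac{1+t_2}{B(1-t_2)}\Big].$$
By Lindeberg's theorem, the expectation in Step 2 is $\varphi(0)$ times this covariance divided by $\sqrt{\operatorname{Var}\lambda_2}$, up to $o(1)$.

Up to a null set, $\mathcal A$ says that exactly one of the $m-1$ units is a decoy and that the $i$th smallest of the other $m-2$ scores exceeds $t_{i+2}$ for every $i$. The identity of Daniels (1945) states that $j$ ordered uniforms satisfy $u_i>i\theta$ for all $i\le j$ with probability $1-j\theta$, provided $0\le j\theta\le1$. Applying it on the interval $(t_2,1-\zeta]$ gives
$$\mathbb P(\mathcal A)=(m-1)\,\zeta\,(1-q-\zeta)(1-t_2-\zeta)^{m-3}.$$
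Multiplying the two factors proves the theorem. ∎

**Proof of Theorem 8.** The upper bounds follow by applying Theorem 6 to configurations that nearly attain $C$. For the lower bounds we choose $\zeta$ in Theorem 7.

- If $m=2$, take $\zeta=1-q-x^{1/8}$. Then $\mathbb P(\mathcal A)=1-q-o(1)$, which proves (ii).
- If $m\ge3$, take $\zeta=(1-q)/(m-1)$. Then $1-q-\zeta\ge(1-q)/2$ and $(1-t_2-\zeta)^{m-3}\ge(1-2/m)^{m-2}\ge e^{-2}$. So $\mathbb P(\mathcal A)\ge(1-q)^2/(2e^2)$.
- If $m\to\infty$, take $\zeta=1/m$. Then $\mathbb P(\mathcal A)=(1-q)e^{-1-2q}+o(1)$, which proves (iii).

The $B$-dependent square root in Theorem 7 is at most $\sqrt{2/(1-q)}$, and $2\sqrt2e^2<21$. So the first two choices prove (i). ∎
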